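# Which groups can be protected when sensitive attributes are noisy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise on a single sensitive attribute does little harm to fair classification: Lamy et al. (2019) showed that it suffices to tighten the fairness tolerance. But protected groups are often defined by many attributes, and correcting each in turn can cost exponentially many samples. This raises the question of which groups can still be protected. We answer it for binary and categorical attributes under independent misreporting or censoring. The cost of noise is bounded independently of the number of attributes *if and only if* the groups have bounded *directed sensitivity*, the largest number of attributes on which one possible recording error changes a person's membership. For class-conditional noise and families closed under fixing attributes, this gives a dichotomy: either tightening the tolerance works, or no algorithm has a sample size independent of the number of attributes. We also show that a better privacy mechanism does not help. Protecting all intersections of $m$ attributes from a one-round release with local privacy $\varepsilon\in[m^{-1/4},1]$ per attribute takes $\exp(\Theta((m/\varepsilon^2)^{1/3}))$ samples, and randomised response attains this exponent. Our main tool is a switching lemma for Boolean functions whose sensitivity is bounded in one direction only.

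## 1 Introduction

A fair classifier should be accurate while treating protected groups alike. The attributes that define these groups are often recorded incorrectly. Lamy et al. (2019) studied this problem in two scenarios:

1. **Privacy.** Sensitive attributes are flipped at random before the data are released.
2. **Censoring.** A person may conceal a condition that they have, but never reports one that they lack. This is the positive and unlabelled (PU) setting.

For one binary attribute, they showed that either kind of noise merely rescales the mean-difference score. They listed categorical attributes as a direction for future work.

In both scenarios a record usually has many sensitive attributes, and fairness for each separately does not imply fairness for their combinations (Kearns et al., 2018). One may wish to protect everyone with at least one of $m$ medical conditions, or every intersection of $m$ demographic traits. At a fixed noise rate, almost every such record can contain errors. For which groups does noise tolerance survive?

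The answer depends on one parameter. The *directed sensitivity* $s$ of a group is the maximum, over records, of the number of attributes on which a single error that the noise can make would change membership. For fixed noise rates, our contributions are:

**(C1)** We characterise noise-tolerant groups (Theorem 3). If $s$ is bounded, fair learning needs polynomially many samples, with no dependence on $m$. Conversely, every group needs $\exp(\Omega(s^{1/3}))$ samples.

**(C2)** We show that bounded $s$ also gives a reduction to noiseless fair learning that changes only the tolerance (Theorem 2). It needs a bound on the noise rates but no estimate of them. When this reduction fails, every method fails (Corollary 4).

**(C3)** We extend the lower bound to every one-round release with per-attribute local privacy (Theorem 5). Randomised response is optimal for intersections, up to the constant in the exponent (Corollary 7).

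**(C4)** We show that our bounds are essentially the best possible in terms of $s$. The logarithm of the sample complexity ranges from $s^{1/3}$ to $s^{2-o(1)}$ under randomised response, and from $s^{1/3}$ to exponential in $s$ under censoring (Propositions 6, 8 and 9).

We review earlier work in §2 and fix notation in §3. The general results are in §4, and §5 applies them to the two scenarios. All proofs are in the appendices.

## 2 Related work

### 2.1 Fair machine learning

Kearns et al. (2018) and Hébert-Johnson et al. (2018) introduced fairness over rich families of groups, with clean attributes. Mozannar et al. (2020) and Celis et al. (2021) extended noise-tolerant fair learning to categorical attributes by inverting the noise matrix. If $m$ attributes are merged into one, their bounds become exponential in $m$. Wang et al. (2020) and Bharti et al. (2025) allow more general errors, at a price that depends on the error rate and does not vanish with more data.

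### 2.2 Estimation from noisy records

The closest results concern *population recovery* (Dvir et al., 2012), which estimates the probability of a single intersection. Moitra and Saks (2013) gave a polynomial algorithm under erasures. Polyanskiy et al. (2017) and De et al. (2020) showed that the sample complexity is dimension-free under erasures and $\exp(\Theta(m^{1/3}))$ under flips. Polyanskiy et al. also express the risk for any linear functional through a linear program, which they evaluate for point masses. To our knowledge, no criterion for general groups was known.

Edmonds et al. (2020) characterise one-round query release when the whole record is locally private. Per-attribute privacy (see Ghazi et al., 2022) is weaker, and allows $\Omega(m)$ bits to leak per record. Kairouz et al. (2014) prove randomised response optimal when each bit belongs to a different party. Our mechanisms see all $m$ bits at once.

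### 2.3 Sensitivity of Boolean functions

Huang (2019) proved that degree is at most the square of sensitivity. Kenyon and Kutin (2004) bounded the number of small disjoint sensitive blocks. Gopalan et al. (2016a, 2016b) proved noise stability and a switching lemma for low-sensitivity functions. These results assume bounded sensitivity in both directions, which censoring does not provide.

Our one-sided lemma uses the counting identity behind the sampling lemma of Gärtner and Welzl (2001), and a planting step in the spirit of Alweiss et al. (2021). Our estimator is a form of simulation–extrapolation (Cook and Stefanski, 1994), analysed with a disc-to-strip map as in Barvinok (2016). Our lower bounds use the dual polynomial for OR (Špalek, 2008), read as a pair of distributions (Bogdanov et al., 2016), and a random placement akin to the pattern matrix method (Sherstov, 2011).

## 3 Background and notation

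Throughout, $c,C>0$ are absolute constants that may change from line to line. The norm of a matrix is its largest absolute row sum.

### 3.1 Fairness for groups defined by many attributes

Let $D$ be a distribution over triples $(X,A,Y)$, with instance $X\in\mathcal X$, label $Y\in\{0,1\}$, and sensitive attributes $A\in\Sigma^m$, where $|\Sigma|=q$. A classifier $f:\mathcal X\to[0,1]$ gives the probability of predicting 1. Its error is $L(f)=\mathbb E|f(X)-Y|$.

A *group* is a function $g:\Sigma^m\to\{0,1\}$. For a family $\mathcal G$ of groups, put
$$\Lambda_{\mathcal G}(f)=\max_{g\in\mathcal G}\big|\mathrm{Cov}(g(A),f(X))\big|.$$
This is the statistical parity measure of Kearns et al. (2018). For a group of mass $p$, it is $p(1-p)$ times the mean-difference score. A *restriction* of $g$ is obtained by fixing some attributes to constants.

### 3.2 Fairness-aware classification

Let $\mathcal F$ be a class of binary classifiers with VC dimension $v$, containing a constant function and a non-constant one. Put $V=v+\ln|\mathcal G|$. Given a tolerance $\tau\ge0$ and an accuracy $\alpha\in(0,1/20]$, a learner *succeeds* if it returns any classifier $h$ with
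$$\Lambda_{\mathcal G}(h)\le\tau+\alpha,\qquad L(h)\le\inf\{L(f):f\in\operatorname{conv}\mathcal F,\ \Lambda_{\mathcal G}(f)\le\tau\}+\alpha .$$
The *sample complexity* is the least $n\ge1$ for which some learner succeeds with probability at least $2/3$ on every $D$. With clean attributes it is $O(V/\alpha^2)$.

The *one-bit task* has $\mathcal X=\{0,1\}$, all four classifiers in $\mathcal F$, $\tau=0$ and $\alpha=1/20$. All our lower bounds already hold for this task.

## 4 Fairness under noise on many sensitive attributes

### 4.1 Sensitive attribute noise model

The learner sees $(X,\tilde A,Y)$. Given $(X,A,Y)$, the coordinates of $\tilde A$ are independent, and $\tilde A_i=b$ with probability $K_i(A_i,b)$. Write $K=\bigotimes_iK_i$, so that $(K\psi)(a)=\mathbb E[\psi(\tilde A)\mid A=a]$.

We assume that each $K_i$ is invertible, has positive diagonal, and has *transitive support*: if $K_i(a,b)>0$ and $K_i(b,b')>0$, then $K_i(a,b')>0$. Let $\kappa$ bound all the norms $\|K_i^{-1}\|$, and let $\eta$ be the smallest positive entry of any $K_i$. Two cases are of special interest.

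- *Two-sided noise* has all entries positive. This covers any invertible pattern of misreporting in which every error is possible.
- *Resampling noise* has $K_i=\lambda_iI+(1-\lambda_i)\Pi_i$, where $\Pi_i$ is stochastic with identical rows and $0<\lambda\le\lambda_i\le1$. One may take $\kappa=2/\lambda$.

Binary class-conditional noise with flip rates $\rho^++\rho^-<1$ is resampling noise with $\lambda=1-\rho^+-\rho^-$. It includes randomised response, which is two-sided. It also includes censoring, which turns a 1 into a 0 with probability $\rho$ and never does the reverse.

The **directed sensitivity** of $g$ is
$$s_K(g)=\max_{a\in\Sigma^m}\#\{i:\ g(a^{i\to b})\neq g(a)\text{ for some }b\text{ with }K_i(a_i,b)>0\},$$
where $a^{i\to b}$ is $a$ with $a_i$ replaced by $b$. Put $s_K(\mathcal G)=\max_{g\in\mathcal G}s_K(g)$. For two-sided noise this is ordinary sensitivity. Under censoring it can be much smaller.

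| Group, defined on $m$ conditions | Randomised response | Censoring |
|---|---|---|
| has all the conditions | $m$ | $m$ |
| has at least one | $m$ | $1$ |
| has at least $k$ | $\max(k,m-k+1)$ | $k$ |
| has some listed combination of at most $k$ | up to $m$ | at most $k$ |
| any rule on the $k$ most severe conditions present | up to $m$ | at most $k$ |

*Table 1: Directed sensitivity in the two scenarios.*

### 4.2 Fairness constraints under noise

A group of directed sensitivity 1 can have degree $m$. The next lemma shows that its polynomial expansion is nevertheless small, whatever $m$ is. In it, $U$ plays the role of the set of corrupted attributes.

**Lemma 1 (one-sided switching lemma).** *Let $s\ge1$ and $h:2^{[m]}\to\{0,1\}$. Suppose that for every $U$, at most $s$ elements $i\notin U$ satisfy $h(U\cup\{i\})\ne h(U)$. Write $h(U)=\sum_{F\subseteq U}c_F(h)$. Then*
$$\sum_F|c_F(h)|\,\delta_s^{|F|}\le2,\qquad\text{where }\ \delta_s=\frac1{2^{14}\,s\,(2+\ln s)}.$$

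Let $\tilde\Lambda_{\mathcal G}(f)=\max_{g\in\mathcal G}|\mathrm{Cov}(g(\tilde A),f(X))|$ be the unfairness measured on the noisy attributes. For one binary attribute, the identity of Lamy et al. reads $\tilde\Lambda=\lambda\Lambda$. Lemma 1 yields a substitute for any number of attributes.

**Theorem 2.** *Let $K$ be resampling noise. Let $\mathcal G$ be closed under restrictions, with $s_K(\mathcal G)\le s$ and $s\ge1$. For every $D$ and $f$,*
$$\tilde\Lambda_{\mathcal G}(f)\le\Lambda_{\mathcal G}(f)\le2\,\tilde\Lambda_{\mathcal G}(f)^{\omega},\qquad \omega=\exp\big(-Cs\ln(2s)/\lambda\big).$$
*If $K$ is also two-sided, then $\Lambda_{\mathcal G}(f)\le(6/\lambda)^{s^2}\tilde\Lambda_{\mathcal G}(f)$.*

Restrictions do not increase directed sensitivity, so any family can be closed under them without changing $s$.

### 4.3 Algorithmic implications

Theorem 2 gives a reduction. Solve the ordinary fair classification problem on the noisy distribution with tolerance $\tau'=(\tau/2)^{1/\omega}$. The solution is $\tau$-fair for the true groups, and is at least as accurate as every truly $\tau'$-fair classifier in the class.

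When $K$ is known, we can compete with all $\tau$-fair classifiers, for general $K$ and $\mathcal G$. Define
$$\psi_{g,t}=\Big(\bigotimes_i\big(I+t(K_i^{-1}-I)\big)\Big)g.\tag{1}$$
At $t=1$ this is the unbiased correction $K^{-1}g$, which may be exponentially large. For resampling noise and small negative $t$, it is the mean of $g$ after adding *more* noise. Lemma 1 implies that $K\psi_{g,t}$ is bounded on a complex neighbourhood of $[0,1]$ that does not shrink with $m$. We can therefore extrapolate from negative $t$ to $t=1$.

> **Algorithm 1: Fair classification by noise extrapolation.**
> 1. Take nodes $t_j$ and weights $w_j$ from Lemma 11, with radius $r=\delta_s/(2\kappa)$ and accuracy $\alpha/8$.
> 2. For each $g\in\mathcal G$, set $\psi_g=\sum_jw_j\psi_{g,t_j}$.
> 3. Minimise empirical error over $\operatorname{conv}\mathcal F$, to within $\alpha/2$, subject to $|\widehat{\mathrm{Cov}}(\psi_g(\tilde A),f(X))|\le\tau+\alpha/4$ for all $g\in\mathcal G$.

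### 4.4 Directed sensitivity and sample complexity

Let $n_K(\mathcal G)$ be the sample complexity under a known noise $K$. The following is our main result.

**Theorem 3.** *Let $\mathcal G$ be any family of groups, with $s=s_K(\mathcal G)\ge1$.*

*(a) $n_K(\mathcal G)\le V\alpha^{-\exp(C\kappa s\ln(2s))}$.*

*(b) If $K$ is two-sided, then $n_K(\mathcal G)\le CV\alpha^{-2}(4q\kappa)^{2s^2}$.*

*(c) If $\tau\le1/20$, then $n_K(\mathcal G)\ge c\exp\big(c(\eta s)^{1/3}\big)$.*

None of these bounds involves $m$, except through the term $\ln|\mathcal G|$ that also appears without noise. Part (c) applies to each individual group and to every learner.

**Corollary 4 (dichotomy).** *Apply one fixed resampling matrix to every attribute. For each $m$, let $\mathcal G_m$ be a family on $\Sigma^m$ that is closed under restrictions. The following are equivalent.*

1. *$\sup_m s_K(\mathcal G_m)<\infty$.*
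2. *For each $\tau>0$ there is $\tau'>0$ such that $\tilde\Lambda_{\mathcal G_m}(f)\le\tau'$ implies $\Lambda_{\mathcal G_m}(f)\le\tau$, for all $m$, $D$ and $f$.*
3. *There is $\Gamma$ such that $n_K(\mathcal G)\le V\alpha^{-\Gamma}$ for all $m$, all $\mathcal G\subseteq\mathcal G_m$, and all $\mathcal F,\tau,\alpha$.*
4. *On the one-bit task, $n_K(\{g\})$ is bounded over all $m$ and $g\in\mathcal G_m$.*

*Conditions 1, 3 and 4 are equivalent for every fixed noise matrix allowed in §4.1.*

The results also hold for equality of opportunity; see the remark after Lemma 14.

### 4.5 Connection to privacy and fairness

A curator who adds noise for privacy need not use randomised response. To protect one group $g$, it could release a randomised copy of the single bit $g(A)$. Could a well-designed release serve a whole family in this way?

Take $\Sigma=\{0,1\}$. An *$\varepsilon$-private release* publishes $(X_j,Y_j,Z_j)$ for each record $j$, where the $Z_j\sim M_j(\cdot\mid A_j,X_j,Y_j)$ are drawn independently. We require
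$$M_j(\cdot\mid a,x,y)\le e^\varepsilon M_j(\cdot\mid a',x,y)$$
whenever $a,a'$ differ in one attribute. The mechanisms are otherwise arbitrary. They may be tailored to $\mathcal G$ and may share public randomness.

A *placement* of $g:\{0,1\}^k\to\{0,1\}$ is a group $a\mapsto g(a_{i_1},\dots,a_{i_k})$ with distinct indices.

**Theorem 5.** *Let $g$ have ordinary sensitivity $s$, let $m\ge2k$, and let $\mathcal G$ contain all placements of $g$. Put $\nu=(e^{2\varepsilon}-1)^2$. For $\tau\le1/20$, every $\varepsilon$-private release has sample complexity at least*
$$c\exp\big(c\min\{\sqrt s,\ (s/\nu)^{1/3}\}\big).$$

Thus, at fixed $\varepsilon$, randomised response has bounded overhead for such families when $s$ is bounded, and no release does otherwise at cost subexponential in $s^{1/3}$.

## 5 Case studies

We return to the two scenarios, with binary attributes. An *intersection* is a conjunction of attributes and negated attributes. The next bound is essentially known from population recovery (Polyanskiy et al., 2017; De et al., 2020), with a better dependence on $\alpha$. We include a short proof.

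**Proposition 6.** *Under binary class-conditional noise, any family of intersections of at most $k$ attributes has $n_K(\mathcal G)\le V\exp\big(C(k/\lambda^2)^{1/3}\ln^2(1/\alpha)\big)$.*

The group "has all $k$ conditions" has $s=k$ in both scenarios. So the exponent $1/3$ in Theorem 3(c) is optimal in both.

### 5.1 Case study: privacy preservation

**Corollary 7.** *Let $\mathcal G$ consist of all $3^m$ intersections, with $m$ large and $m^{-1/4}\le\varepsilon\le1$. On the one-bit task, the least sample complexity over all $\varepsilon$-private releases is $\exp(\Theta((m/\varepsilon^2)^{1/3}))$. Randomised response attains this bound.*

With clean attributes, $O(m)$ samples suffice. Other groups are costlier than intersections, and show that the exponent $2$ in Theorem 3(b) is optimal.

**Proposition 8.** *Fix randomised response with $0<\lambda<1$, and fix $\gamma>0$. There are groups of arbitrarily large sensitivity $s$ for which the one-bit task needs $\exp(s^{2-\gamma})$ samples.*

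### 5.2 Case study: PU learning

Censoring is more forgiving. For fixed $k$, the groups in the last four rows of Table 1 can be protected at a cost independent of $m$, at every rate $\rho<1$. They may depend on all the attributes, and the list of combinations may be arbitrarily long. The cost in Theorem 3(a) is doubly exponential in $s$, and this is unavoidable.

**Proposition 9.** *For every censoring rate $\rho\in(0,1)$ and every $s\ge1$, some group of directed sensitivity $s$ needs $c\exp(c(1-\rho)^{-s})$ samples on the one-bit task.*

## 6 Conclusion and future work

Directed sensitivity determines which groups tolerate noise on their defining attributes. Under class-conditional noise, tightening the tolerance works whenever any method has dimension-free cost. For intersections, no one-round private release improves on the exponent of randomised response.

Our results are statistical, and the constants in the upper bounds are far from practical. They assume that errors are independent across attributes and do not depend on the instance. Removing these assumptions remains open, as does removing the factor $\ln(2s)$ from Lemma 1.

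## Appendix A. Proofs of the upper bounds

### A.1 Proof of Lemma 1

Call a function *admissible* if it satisfies the hypothesis on a ground set of at most $m$ elements. If $h$ is admissible, so is $h_T(U)=h(T\cup U)$, on any ground set disjoint from $T$.

**Step 1: random sets.** Let $h$ be admissible, and let $W$ contain each element independently with probability $p\le1/2$. Call $i$ *pivotal* if $h(W\cup\{i\})\ne h(W\setminus\{i\})$. This event is independent of whether $i\in W$. At most $s$ pivotal elements lie outside $W$, so
$$\sum_i\Pr[i\text{ pivotal}]\le\frac s{1-p}\le2s.$$
This sum also bounds $|\frac{d}{dp}\mathbb E\,h(W)|$. Hence
$$\Pr[\text{some }i\in W\text{ is pivotal}]\le2ps,\qquad\Pr[h(W)\ne h(\emptyset)]\le2ps.\tag{2}$$

**Step 2: counting minimal blocks.** A *minimal block* is a set $B$ such that $h(B)\ne h(\emptyset)$, while $h(U)=h(\emptyset)$ for all $U\subsetneq B$. Put
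$$\gamma=\frac1{2+\ln s},\qquad p=\frac{\gamma}{16s},\qquad Q=(2/p)^{1/(1-\gamma)}.$$
We show by induction on $j\ge1$ that every admissible function has at most $Q^j$ minimal blocks of size $j$.

Let $Z$ contain each element independently with probability $p$, and let
$$\mathrm{Piv}(Z)=\{i\in Z:h(Z\setminus\{i\})\ne h(Z)\}.$$
Say that $Z$ *exposes* a minimal block $B$ of size $j$ if
$$\mathrm{Piv}(Z)\subseteq B\subseteq Z\qquad\text{and}\qquad|B\setminus\mathrm{Piv}(Z)|\le\gamma j.$$

Fix $B$ and condition on $B\subseteq Z$. Then $Z=B\cup W$, where $W$ is a $p$-random subset of the complement of $B$. The first bound in (2), applied to $h_B$, gives $\Pr[\mathrm{Piv}(Z)\not\subseteq B]\le2ps\le1/4$.

For $i\in B$, minimality gives $h(B)\ne h(B\setminus\{i\})$. The second bound in (2), applied to $h_B$ and $h_{B\setminus\{i\}}$ on the complement of $B$, gives $\Pr[i\notin\mathrm{Piv}(Z)]\le4ps=\gamma/4$. By Markov's inequality, $|B\setminus\mathrm{Piv}(Z)|>\gamma j$ with probability at most $1/4$. Removing the conditioning, each $B$ is exposed with probability at least $p^j/2$.

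Now fix $Z$, and put $T=\mathrm{Piv}(Z)$ and $l=j-|T|$. If $Z$ exposes any block, then $0\le l\le\gamma j<j$. If $l=0$, it exposes just one. Otherwise, for each exposed $B$, the set $B\setminus T$ is a minimal block of $h_T$ of size $l$. So $Z$ exposes at most $Q^{\gamma j}$ blocks, by induction.

Taking expectations, the number of minimal blocks of size $j$ is at most $2p^{-j}Q^{\gamma j}\le(2/p)^jQ^{\gamma j}=Q^j$. This completes the induction.

We have $2/p=32s(2+\ln s)\le64s^2$ and $1/(1-\gamma)=1+1/(1+\ln s)$. Also $(64s^2)^{1/(1+\ln s)}\le64$. Thus $Q\le2^{11}s(2+\ln s)$, and
$$\sum_{B\text{ minimal}}(2\delta_s)^{|B|}\le\sum_{j\ge1}4^{-j}<\tfrac12.\tag{3}$$

**Step 3: summing the coefficients.** Let $\Phi$ be the maximum of $\sum_F|c_F(h)|\delta_s^{|F|}$ over the finitely many admissible $h$. If $F\ne\emptyset$ and $c_F(h)\ne0$, then $h$ is not constant on the subsets of $F$, so $F$ contains a minimal block $B$. For any $F\supseteq B$, Möbius inversion gives
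$$c_F(h)=\sum_{T\subseteq B}(-1)^{|B\setminus T|}c_{F\setminus B}(h_T),$$
with each $h_T$ defined on the complement of $B$. Therefore $\sum_{F\supseteq B}|c_F(h)|\delta_s^{|F|}\le(2\delta_s)^{|B|}\Phi$. Summing over $B$ and using (3) gives $\Phi\le1+\Phi/2$. ∎

### A.2 Extrapolating the noise

Let $\Omega_r$ be the set of complex numbers within distance $r$ of $[0,1]$.

**Lemma 10.** *Let $s_K(g)\le s$ with $s\ge1$, and let $r=\delta_s/(2\kappa)$. Then $\|\psi_{g,t}\|_\infty\le2$ for $|t|\le r$, and $\|K\psi_{g,t}\|_\infty\le2$ for $t\in\Omega_r$.*

*Proof.* Let $E_i$ be complex matrices with zero row sums, support inside that of $K_i$, and $\|E_i\|\le\delta_s$. We claim that
$$\Big\|\Big(\bigotimes_i(I+E_i)\Big)g\Big\|_\infty\le2.\tag{4}$$
Fix $a$, and write $e_b$ for the point mass at $b$. Row $a_i$ of $I+E_i$ equals
$$e_{a_i}+\sum_{b\ne a_i}E_i(a_i,b)(e_b-e_{a_i}).$$
This is a convex combination of rows $e_{a_i}+z_i(e_{b_i}-e_{a_i})$ with $|z_i|\le\delta_s$ and $K_i(a_i,b_i)>0$. By multilinearity we may assume that every row has this form.

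Let $h(U)$ be the value of $g$ after replacing $a_i$ by $b_i$ for all $i\in U$. Then $h$ is admissible, and the function in (4) takes the value $\sum_Fc_F(h)\prod_{i\in F}z_i$ at $a$. Lemma 1 proves (4).

By transitivity, the matrices supported inside the support of $K_i$ form an algebra containing $I$. It contains $K_i^{-1}$, which is a polynomial in $K_i$. Since $\kappa\ge1$, (4) applies to both $z(K_i^{-1}-I)$ and $z(I-K_i)$ when $|z|\le r$. The first choice gives the first assertion.

For the second, write $t=u+z$ with $u\in[0,1]$ and $|z|\le r$. The $i$th factor of $K\psi_{g,t}$ is
$$(1-t)K_i+tI=(1-u)\,K_i\big(I+z(K_i^{-1}-I)\big)+u\,\big(I+z(I-K_i)\big).$$
Expanding the tensor product writes $K\psi_{g,t}$ as a convex combination of stochastic matrices applied to functions of the form (4). ∎

**Lemma 11.** *For $r\in(0,1]$ and $\beta\in(0,1/2]$, there are nodes $t_j\in[-r,0]$ and real weights $w_j$, with $\sum_j|w_j|\le\beta^{-\exp(C/r)}$, such that every polynomial $H$ satisfies*
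$$\Big|H(1)-\sum_jw_jH(t_j)\Big|\le\beta\sup_{\Omega_r}|H|.$$

*Proof.* Put $x=e^{-2/r}$, $\gamma=x/8$ and $\phi(\zeta)=-\frac r2\ln(1-(1-x)\zeta)$. Then $\phi(1)=1$.

For $|\zeta|\le1+4\gamma$ we have $|(1-x)\zeta|\le1-x/2$. So $\phi$ is analytic on this disc, with $|\mathrm{Im}\,\phi|\le\pi r/4$ and $-\frac r2\ln2\le\mathrm{Re}\,\phi\le1+\frac r2\ln2$. In particular, $\phi$ maps the disc into $\Omega_r$.

Let $k=\lceil\gamma^{-1}\ln(1/(\beta\gamma))\rceil$ and $\zeta_j=-\gamma j/k$ for $0\le j\le k$. Put $t_j=\phi(\zeta_j)\in[-r,0]$. Let $w_j$ be the value at 1 of the $j$th Lagrange basis polynomial for the nodes $\zeta_j$.

Apply Hermite's remainder formula to $H\circ\phi$ on the circle $|\zeta|=1+4\gamma$. It bounds the error by $\sup_{\Omega_r}|H|$ times
$$\frac{1+4\gamma}{4\gamma}\Big(\frac{1+\gamma}{1+3\gamma}\Big)^{k+1}\le\gamma^{-1}e^{-\gamma k}\le\beta.$$
Finally,
$$\sum_j|w_j|\le\sum_j\frac{(1+\gamma)^k}{(\gamma/k)^k\,j!\,(k-j)!}\le(7/\gamma)^k\le\beta^{-\exp(C/r)}.\qquad∎$$

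For two-sided noise we use Huang's (2019) theorem: a function $\{0,1\}^k\to\{0,1\}$ of sensitivity $s$ has real degree at most $s^2$.

**Lemma 12.** *Let $K$ be two-sided and $s_K(g)\le s$. Let $M_i$ be any matrices, and let $E_i$ have zero row sums. Then $t\mapsto(\bigotimes_i(M_i+tE_i))g$ has degree at most $s^2$.*

*Proof.* Each row of $E_i$ is a linear combination of differences $e_b-e_{b'}$. So each entry of the coefficient of $t^k$ is a linear combination of $k$-fold mixed differences of $g$. If one of them is nonzero, then $g$ has degree $k$ on a $k$-dimensional binary subcube. On that subcube $g$ has sensitivity at most $s$, so $k\le s^2$. ∎

We also use Chebyshev's growth bound: a real polynomial of degree at most $k$, bounded by 1 on $[-1,1]$, has modulus at most $(2x)^k$ at any $x\ge1$.

### A.3 Proof of Theorem 2

Since $\tilde A$ is independent of $X$ given $A$, every function $\psi$ satisfies
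$$\mathrm{Cov}(\psi(\tilde A),f(X))=\mathrm{Cov}((K\psi)(A),f(X)).\tag{5}$$
A product of resampling matrices maps $g$ to a convex combination of its restrictions. Taking $\psi=g$ in (5) gives $\tilde\Lambda_{\mathcal G}\le\Lambda_{\mathcal G}$.

For the other direction, note that
$$I+t(K_i^{-1}-I)=(1-\mu_i)I+\mu_i\Pi_i,\qquad\mu_i=-t(1/\lambda_i-1),$$
and $\mu_i\in[0,1]$ when $t\in[-\lambda,0]$. So the polynomial $H(t)=\mathrm{Cov}(\psi_{g,t}(\tilde A),f(X))$ satisfies $|H|\le\tilde\Lambda_{\mathcal G}(f)$ on $[-\lambda,0]$. By (5), $H(1)=\mathrm{Cov}(g(A),f(X))$.

Take $\kappa=2/\lambda$, so that $r=\lambda\delta_s/4\le\lambda$. The standard deviation of $f(X)$ is at most $1/2$, so (5) and Lemma 10 give $|H|\le1$ on $\Omega_r$. Lemma 11, with $\Gamma=\exp(C/r)$, now gives
$$\Lambda_{\mathcal G}(f)\le\beta+\beta^{-\Gamma}\tilde\Lambda_{\mathcal G}(f)\qquad\text{for all }\beta\in(0,1/2].$$
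Choose $\beta=\tilde\Lambda_{\mathcal G}(f)^{1/(\Gamma+1)}$. If this exceeds $1/2$ the claim is trivial, and if it is zero, let $\beta\to0$.

If $K$ is two-sided, $H$ has degree at most $s^2$ by Lemma 12. Rescaling $[-\lambda,0]$ to $[-1,1]$ sends 1 to $1+2/\lambda\le3/\lambda$. The growth bound completes the proof. ∎

### A.4 Proof of Theorem 3(a) and (b)

**Lemma 13.** *Let $N\ge1$. Suppose that each $g\in\mathcal G$ has a function $\psi_g$ with $\|K\psi_g-g\|_\infty\le\alpha/4$ and $\|\psi_g\|_\infty\le N$. Then $n_K(\mathcal G)\le CN^2V/\alpha^2$.*

*Proof.* By (5), $\mathrm{Cov}(\psi_g(\tilde A),f(X))$ is within $\alpha/8$ of $\mathrm{Cov}(g(A),f(X))$.

For each $g$, contraction and the VC bound show that $\{\psi_gf:f\in\mathcal F\}$ has Rademacher complexity at most $CN\sqrt{v/n}$. Apply McDiarmid's inequality and a union bound over $\mathcal G$. With probability at least $2/3$, the empirical means of all $\psi_gf$, $\psi_g$, $Nf$ and $N|f-Y|$ are then within $CN\sqrt{V/n}$ of their expectations. By linearity this extends to $\operatorname{conv}\mathcal F$.

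At the stated sample size, each empirical covariance is therefore within $\alpha/4$ of $\mathrm{Cov}(g(A),f(X))$, and each empirical error is within $\alpha/4$ of $L(f)$. In step 3 of Algorithm 1, every $\tau$-fair classifier is feasible and every feasible classifier is $(\tau+\alpha)$-fair. So the output succeeds. ∎

For (a), note that $K\psi_{g,1}=g$. By Lemmas 10 and 11, the function $\psi_g$ of Algorithm 1 satisfies
$$\|K\psi_g-g\|_\infty\le\alpha/4,\qquad\|\psi_g\|_\infty\le2(8/\alpha)^{\exp(C/r)}.$$
Since $1/r\le C\kappa s\ln(2s)$, Lemma 13 gives the claim.

For (b), let $J$ be the matrix with all entries $1/q$. The matrix $J+t(K_i^{-1}-J)$ is stochastic for real $|t|\le1/(2q\kappa)$. So each entry of $(\bigotimes_i(J+t(K_i^{-1}-J)))g$ is bounded by 1 on that interval, and has degree at most $s^2$ by Lemma 12. The growth bound at $t=1$ gives $\|K^{-1}g\|_\infty\le(4q\kappa)^{s^2}$. Apply Lemma 13 with $\psi_g=K^{-1}g$. ∎

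### A.5 Proof of Proposition 6

Fix an intersection and a record. Let $x_i\in\{0,1\}$ indicate that the $i$th literal is violated, and put $u=\sum_ix_i$. An affine function $\hat x_i$ of $\tilde A_i$ has mean $x_i$ and variance at most $\lambda^{-2}$. For $\zeta\in[0,1]$, the product $\xi_\zeta=\prod_i(1-(1-\zeta)\hat x_i)$ has mean $\zeta^u$ and second moment at most $\exp(k(1-\zeta)^2/\lambda^2)$.

Put $\Delta=\lceil(k/\lambda^2)^{1/3}\rceil+1$, $y_0=1-\Delta^{-2}$ and $\ell=\lceil\ln(16/\alpha)\rceil$. With $T_j$ the Chebyshev polynomials, let
$$P(y)=\frac{T_{\Delta\ell}(y/y_0)}{T_{\Delta\ell}(1/y_0)}=\sum_jp_jy^j.$$
The denominator is at least $\frac12(1+\sqrt2/\Delta)^{\Delta\ell}\ge\frac12e^\ell$. So $P(1)=1$ and $|P|\le\alpha/8$ on $[0,y_0]$. Also $\sum_j|p_j|\le(3/y_0)^{\Delta\ell}\le4^{\Delta\ell}$.

The estimator $\psi=\sum_jp_j\xi_{y_0^j}$ has mean $P(y_0^u)$, which is within $\alpha/8$ of $\mathbf 1[u=0]$. Since $1-y_0^j\le\ell/\Delta$ for $j\le\Delta\ell$, its second moment is at most $M=16^{\Delta\ell}e^{\Delta\ell^2}$. Setting $\psi$ to zero where $|\psi|>8M/\alpha$ adds bias at most $\alpha/8$. Apply Lemma 13. ∎

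## Appendix B. Proofs of the lower bounds

### B.1 Two preliminary lemmas

Write $Qg$ for the mean of $g$ under a law $Q$, and $QK$ for the law of $\tilde A$ when $A\sim Q$.

**Lemma 14.** *Let $\tau\le1/20$. If $|Q_1g-Q_0g|\ge3/5$ for some $g\in\mathcal G$, then*
$$n_K(\mathcal G)\cdot\mathrm{TV}(Q_0K,Q_1K)\ge1/3.$$
*For a private release, any successful learner needs $\sum_{j\le n}\mathrm{TV}(Q_0M_j,Q_1M_j)\ge1/3$. Here $M_j$ is taken at $x=y=1$, and the distance is averaged over the public randomness.*

*Proof.* Choose two instances, called 0 and 1, on which some $f\in\mathcal F$ satisfies $f(x)=x$. Let $X=Y$ be uniform on them. Under $D_0$, let $A\sim Q_0$ independently of $X$. Under $D_1$, let $A\sim Q_X$.

Under $D_0$, the classifier $f$ is exactly fair and has zero error. Success therefore requires $h(1)-h(0)\ge9/10$. Under $D_1$, any such $h$ has
$$\Lambda_{\mathcal G}(h)\ge\tfrac14\cdot\tfrac9{10}\cdot\tfrac35>\tau+\alpha.$$
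So the two laws of the observed sample are at distance at least $1/3$. They differ only in the reports of records with $X=1$, and total variation is subadditive over independent records. ∎

*Remark.* For equality of opportunity, condition all covariances on $Y=1$. Theorem 2 is unchanged, and the upper bounds on sample size gain a factor $O(1/\Pr[Y=1])$. In Lemma 14, let $Y=X$ with probability $3/4$, independently of $A$ given $X$, and take $\tau,\alpha\le1/25$. Success under $D_0$ forces $h(1)-h(0)\ge\frac{21}{25}$. The violation under $D_1$ is then at least $\frac3{16}\cdot\frac{21}{25}\cdot\frac35>\frac2{25}$. For a release, the distances are also averaged over $y$.

The next lemma is a version of the dual polynomial for OR (Špalek, 2008).

**Lemma 15.** *Let $d\ge1$ and $w=16d^2$. There are laws $P_0,P_1$ on $\{0,1\}^w$ with equal marginals on every set of fewer than $d$ coordinates, such that $P_0(|u|=0)\ge4/5$ and $P_1(|u|=1)\ge4/5$.*

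*Proof.* Take nodes $t_0=1$ and $t_i=16i^2$ for $1\le i\le k=d-1$. Let $\ell_i$ be the values at 0 of their Lagrange basis polynomials. Then $\ell_0\ge1$, and for $i\ge1$,
$$|\ell_i|=\frac1{16i^2-1}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{15i^2}.$$
So $\sum_{i\ge1}|\ell_i|<1/4$.

Let $U_t$ be uniform on the strings of weight $t$. The mean of $\prod_{b\in I}u_b$ under $U_t$ is a polynomial in $t$ of degree $|I|$. Hence the signed measure $\sum_i\ell_iU_{t_i}-U_0$ annihilates all polynomials of degree below $d$. Its positive and negative parts have equal mass, which is at most $5/4$. Normalise them to obtain $P_1$ and $P_0$. ∎

Suppose that a record is generated from $u$ so that $g$ takes one value whenever $u=0$, and the other whenever $|u|=1$. The laws $Q_0,Q_1$ induced by $P_0,P_1$ then satisfy $|Q_1g-Q_0g|\ge3/5$. In the proofs below, if no choice $d\ge1$ is available, the claimed bound is trivial for small $c$.

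### B.2 Proof of Theorem 3(c) and Corollary 4

Choose $g$, a record $a$, and $s$ attributes $i$ with symbols $a_i'$ such that $K_i(a_i,a_i')>0$ and $g(a^{i\to a_i'})\ne g(a)$. Put
$$d=\lfloor(\eta s/2064)^{1/3}\rfloor,\qquad w=16d^2,\qquad R=\lceil128d/\eta\rceil.$$
Then $wR\le s$, so we can form $w$ disjoint blocks of $R$ sensitive attributes. Given $u\in\{0,1\}^w$, start from $a$. In each block $b$ with $u_b=1$, change one uniformly chosen attribute $i$ to $a_i'$. Drawing $u$ from $P_0$ or $P_1$ gives laws $Q_0,Q_1$ to which Lemma 14 applies.

Use the noisy version of $a$ as the reference law. By transitivity, $K_i(a_i',\cdot)$ has a density $\ell_i\le1/\eta$ with respect to $K_i(a_i,\cdot)$. This density has mean 1 and variance at most $1/\eta$. Let $\xi_b$ be the average of $\ell_i-1$ over block $b$. The $\xi_b$ are independent and centred, with variance at most $1/(\eta R)$.

Given $u$, the density of $\tilde A$ is $\prod_b(1+u_b\xi_b)$. So the densities of $Q_1K$ and $Q_0K$ differ by $\sum_Ic_I\prod_{b\in I}\xi_b$, where $|c_I|\le1$, and $c_I=0$ for $|I|<d$. These products are orthogonal. By Cauchy–Schwarz,
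$$\mathrm{TV}(Q_0K,Q_1K)^2\le\sum_{|I|\ge d}(\eta R)^{-|I|}\le8^{-d}\exp\Big(\frac{8w}{\eta R}\Big)\le(e/8)^d\le e^{-d}.$$
Lemma 14 gives $n_K(\mathcal G)\ge e^{d/2}/3$, which proves Theorem 3(c).

In Corollary 4, condition 1 implies 2 by Theorem 2. It implies 3 by the proof of Theorem 3(a), which only uses an upper bound on $s_K$. Condition 3 implies 4 trivially, and 4 implies 1 by Theorem 3(c).

Finally, suppose that 1 fails. For arbitrarily large $d$, the distribution $D_1$ of Lemma 14 and the classifier $f(x)=x$ then give $\Lambda_{\mathcal G_m}(f)\ge3/20$ and $\tilde\Lambda_{\mathcal G_m}(f)\le e^{-d/2}$. So 2 fails. ∎

### B.3 Proof of Theorem 5 and Corollary 7

**The instance.** Fix an input $a^*$ at which $g$ has $s$ sensitive coordinates. At least half of them share a value. By complementing all attributes if necessary, assume that this value is 0.

Let $d$ be the largest integer with $16d^2(12+64\nu d)\le s$. Put $w=16d^2$, and let $R$ be the least even integer with $R\ge10+64\nu d$. Then $wR\le s$. Choose $w$ disjoint sets of $R/2$ sensitive inputs of $g$ at which $a^*$ is 0.

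Reserve $w$ blocks of $R$ attributes. For each block $b$, choose a subset $S_b\subset[R]$ of size $R/2$, and feed those attributes to the $b$th set of inputs. Feed the remaining inputs of $g$ from separate attributes, held at their values in $a^*$. This uses $k+wR/2\le m$ attributes, and any others are held at 0. We obtain a placement $g_S\in\mathcal G$.

For $i\in[R]^w$, let $a(i)$ be the record whose block $b$ has a single 1, at position $i_b$. The map $i\mapsto a(i)$ does not depend on $S$. Given $u$, draw $i_b$ uniformly from $S_b$ if $u_b=1$, and from its complement otherwise. Drawing $u$ from $P_0$ or $P_1$ gives laws $Q_0^S,Q_1^S$ to which Lemma 14 applies, with the group $g_S$.

We show that, for independent uniform $S_b$ and any $\varepsilon$-private mechanism $M$,
$$\mathbb E_S\,\mathrm{TV}(Q_0^SM,Q_1^SM)\le e^{-d/2}.\tag{6}$$
Averaging Lemma 14 over $S$ then gives $n\ge e^{d/2}/3$, which proves the theorem.

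**Averaging over placements.** Inner products below are taken under the uniform law on $[R]^w$. Let $\bar M$ be the average of $M(\cdot\mid a(i))$ over $i$. Let $F_z(i)$ be the density of $M(\cdot\mid a(i))$ with respect to $\bar M$ at $z$. For almost every $z$, the function $F_z$ is positive and has mean 1. Changing one $i_b$ changes two attributes, so it changes $F_z$ by a factor of at most $e^{2\varepsilon}$.

Let $\chi_b$ equal $1$ on $S_b$ and $-1$ elsewhere, and put $\chi_I(i)=\prod_{b\in I}\chi_b(i_b)$. Given $u$, the density of $i$ is $\prod_b(1+(2u_b-1)\chi_b(i_b))$. Hence
$$\mathrm{TV}(Q_0^SM,Q_1^SM)=\mathbb E_{z\sim\bar M}\Big|\sum_{|I|\ge d}c_I\langle F_z,\chi_I\rangle\Big|,$$
where the coefficients satisfy $|c_I|\le1$ and do not depend on $S$.

Let $\mathsf E_b$ average over coordinate $b$. Let $F^{=I}=\prod_{b\in I}(\mathrm{Id}-\mathsf E_b)\prod_{b\notin I}\mathsf E_b\,F$ be the orthogonal components of a function $F$. For $x,x'\in[R]$,
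$$\mathbb E_S\,\chi_b(x)=0,\qquad\mathbb E_S\,\chi_b(x)\chi_b(x')=\frac{R\,\mathbf 1[x=x']-1}{R-1}.$$
The numerator is the kernel of $\mathrm{Id}-\mathsf E_b$. Cross terms between different sets $I$ vanish by independence of the blocks. So
$$\mathbb E_S\Big(\sum_{|I|\ge d}c_I\langle F_z,\chi_I\rangle\Big)^2\le\sum_{|I|\ge d}\frac{\|F_z^{=I}\|_2^2}{(R-1)^{|I|}}\le8^{-d}\,\|\mathsf T_\theta F_z\|_2^2,\tag{7}$$
where $\theta=\sqrt{8/(R-1)}<1$ and $\mathsf T_\theta=\prod_b(\theta\,\mathrm{Id}+(1-\theta)\mathsf E_b)$.

**Using privacy.** The factors of $\mathsf T_\theta$ in coordinates other than $b$ preserve the ratio bound $e^{2\varepsilon}$ in coordinate $b$. The factor in coordinate $b$ multiplies differences along that coordinate by $\theta$, and does not lower the minimum. So changing $i_b$ changes $\mathsf T_\theta F_z$ by a factor of at most $1+\theta\sqrt\nu$.

Thus $G=\ln\mathsf T_\theta F_z$ has bounded differences $\theta\sqrt\nu$, and $\mathbb EG\le0$ by Jensen's inequality. The moment generating function bound behind McDiarmid's inequality gives
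$$\|\mathsf T_\theta F_z\|_2^2=\mathbb E\,e^{2G}\le\exp(w\theta^2\nu/2)=\exp\Big(\frac{64\nu d^2}{R-1}\Big)\le e^d.$$
So (7) is at most $e^{-d}$, and Cauchy–Schwarz gives (6).

For Corollary 7, apply the theorem to the conjunction of $\lfloor m/2\rfloor$ attributes. In the stated range, $\nu\le41\varepsilon^2$ and $(m/\varepsilon^2)^{1/3}\le\sqrt m$, which gives the lower bound. Randomised response with flip rate $1/(1+e^\varepsilon)$ is $\varepsilon$-private and has $\lambda=\tanh(\varepsilon/2)\ge\varepsilon/3$. Proposition 6, with $V=O(m)$, gives the upper bound. ∎

### B.4 Proof of Propositions 8 and 9

Both proofs use the same observation. Let $P_0,P_1$ on $\{0,1\}^w$ have equal marginals on all sets of fewer than $d$ coordinates. Encode each bit $u_b$ as a uniform string $y_b\in\{0,1\}^k$ of parity $u_b$. Suppose that the noise retains each bit of $y_b$ independently with probability $\lambda$, and otherwise reveals nothing about it.

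A block carries information about $u_b$ only if all its bits are retained. The set of such blocks is independent of $u$. Conditional on that set having fewer than $d$ elements, the two noisy laws coincide. Their distance is therefore at most
$$\Pr[\mathrm{Bin}(w,\lambda^k)\ge d]\le(ew\lambda^k/d)^d.\tag{8}$$

**Proposition 9.** Take $k=s$, $\lambda=1-\rho$, $d=\lfloor\lambda^{-s}/(16e^2)\rfloor$, and the laws of Lemma 15. Use attributes $a_{b,j,x}$ for $b\in[w]$, $j\in[s]$ and $x\in\{0,1\}$. Let $g(a)=1$ if there are a block $b$ and a string $y\in\{0,1\}^s$ of odd parity with $a_{b,j,y_j}=1$ for all $j$. This is a monotone DNF whose terms all have size $s$, so its directed sensitivity under censoring is $s$.

Represent $y_b$ by $a_{b,j,x}=\mathbf 1[y_{b,j}=x]$. Then $g(a)=\mathrm{OR}(u)$, and censoring erases each bit of $y_b$ with probability $\rho$. The bound (8) is at most $e^{-d}$, and Lemma 14 applies. ∎

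**Proposition 8.** Let $\widetilde{\deg}(F)$ be the least degree of a polynomial within $1/3$ of the $\{0,1\}$-valued function $F$ everywhere. Bun and Thaler (2017) gave a near-quadratic separation of $\widetilde{\deg}$ from certificate complexity. We need such a separation with a bound on the number of variables, and obtain it from two published results.

- For every $\beta>0$ and infinitely many $N$, there is a monotone DNF $F$ on $N$ variables, of width $t=\operatorname{polylog}N$, with $\widetilde{\deg}(F)\ge N^{1-\beta}$ (Bun and Thaler, 2017, Theorem 4).
- If $F$ has $N$ variables, then the block composition with any Boolean $F'$ satisfies $\widetilde{\deg}(F\circ F')\ge c\,\widetilde{\deg}(F)^2\,\widetilde{\deg}(F')/N$ (Sherstov, 2012).

Let $F'(x)=1-F(\mathbf 1-x)$ and $G=F\circ F'$, on $w=N^2$ variables. Then $d=\widetilde{\deg}(G)\ge cN^{2-3\beta}$. A 1-input of $G$ is certified by at most $t$ whole blocks. A 0-input is certified by at most $t$ bits in each block. So $G$ has sensitivity at most $tN$.

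By linear programming duality, there are laws $P_0,P_1$ with equal marginals on all sets of fewer than $d$ coordinates and $P_1G-P_0G\ge2/3$. Let $g$ be $G$ with each input replaced by the parity of $k=\lceil\ln(e^2w)/\ln(1/\lambda)\rceil$ new attributes. Its sensitivity is $s\le tNk=N^{1+o(1)}$.

Randomised response retains each bit with probability $\lambda$, and otherwise replaces it by a uniform bit. So (8) is at most $e^{-d}$, and Lemma 14 gives $n_K(\{g\})\ge e^d/3$. Take $\beta<\min(\gamma,1)/3$ and let $N\to\infty$. Then $n_K(\{g\})\ge\exp(s^{2-\gamma})$ eventually, and $s\to\infty$ by Theorem 3(b). ∎
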